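# Planning and Learning with Reward Lookahead of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) in which the agent sees the rewards of the next $\ell$ steps before every action. Known planners that compete with the best such agent take time exponential in $\ell$, and the tractable alternatives compete only with batching policies. We remove the dependence on $\ell$. In every tabular MDP with $S$ states, $A$ actions and horizon $H$, a policy within $\varepsilon H$ of the optimal lookahead value can be computed and executed in time $\mathrm{poly}(S,H)\cdot A^{O(\varepsilon^{-2}\ln(1/\varepsilon))}$, with no mixing assumption. The algorithm repeatedly solves a regularized hindsight problem, then follows the resulting plan in an imagined scenario that agrees with most of its observations. The result extends to noisy forecasts, to unknown environments, and to transition lookahead in which a single outcome has bounded influence on the return. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the time cannot be polynomial in $1/\varepsilon$, and general transition lookahead admits no nontrivial guarantee of this kind.

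## 1 Introduction

An RL agent normally learns the outcome of an action after taking it. In many applications, part of the future is already visible: electricity prices are published a day ahead, and traffic is reported well before a driver reaches it. Merlis (2024) showed how to plan and learn efficiently when the outcomes of *one* step are visible. That work left open how to plan efficiently when $\ell$ steps are visible.

The difficulty is that consecutive windows overlap. The agent chose its current state while looking at rewards that still lie ahead, so dynamic programming must carry the entire window. Subsequent work has either paid a price exponential in $\ell$ (Pla et al., 2026b) or restricted the agent to non-overlapping batches (Merlis, 2026; Lu et al., 2026).

In this work, we compete with the unrestricted optimal lookahead agent at a cost that does not depend on $\ell$.

- **Planning.** Reward lookahead of any depth admits a polynomial-time additive approximation scheme (Theorem 1). The error is $\varepsilon H$ and the time is $\mathrm{poly}(S,H)\cdot A^{O(\varepsilon^{-2}\ln(1/\varepsilon))}$, where the degree of the polynomial is an absolute constant.
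- **General forecasts.** What matters is how much one piece of information can change the return. When this influence is bounded, Theorem 1 also covers noisy forecasts and transition lookahead. Theorem 2 allows correlations across time and is polynomial for fixed $A$ and $\varepsilon$.
- **Learning.** In an unknown environment, the same computation per episode gives regret $\varepsilon HK+\mathrm{poly}(S,A,H,1/\varepsilon)$ over $K$ episodes against the optimal reward lookahead agent (Theorem 3).
- **Limits.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, reward lookahead has no scheme that is polynomial in $1/\varepsilon$. For general transition lookahead, even error $0.99H$ is out of reach in polynomial time (Theorem 4).

**Outline.** Section 2 defines the model, and Section 3 bounds the value of very early information. Section 4 treats reward lookahead and Section 5 treats transition lookahead. Section 6 lists open questions, and the appendix contains the proofs.

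**Related Work.** Merlis, Baudry and Perchet (2024) quantify the value of multi-step reward lookahead. Pla et al. (2026a) prove that exact discounted planning with two steps of transition lookahead is NP-hard. The closest result to ours is that of Pla et al. (2026b), who solve an empirical MDP whose states contain $\ell$ transition tables from a sampled dictionary. Their error, like ours, is an $\varepsilon$ fraction of the value range. Their running time contains the factor $N^{\ell+1}$, where $N$ is polynomial in the problem size and $1/\varepsilon$. It is therefore preferable for small $\ell$ and high accuracy, but polynomial only for fixed $\ell$. Merlis (2026) and Lu et al. (2026) avoid this factor by optimizing over batching policies.

Our planner descends from hindsight optimization (Chong et al., 2000), progressive hedging (Rockafellar and Wets, 1991) and information relaxation (Brown et al., 2010). It uses the soft Bellman equations (Ziebart et al., 2010), with a potential argument like that for the Blahut–Arimoto algorithm (Arimoto, 1972; Blahut, 1972). We borrow the idea of evaluating iterates recursively, only where they are needed, from Zhang and Jaillet (2025) and Cetin et al. (2025), who study convex programs and online packing. The additional obstacle in an MDP is that one wrong action may forfeit all remaining reward. We overcome it with a version of Marton's (1986) coupling, whose algorithmic use appears in Etesami et al. (2020) and Beigi et al. (2025). We implement the coupling by a pseudo-marginal Metropolis step (Andrieu and Roberts, 2009).

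## 2 Setting and Notations

We consider episodic MDPs with $S\ge2$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. A policy may randomize and use everything observed so far. Its value is its expected total reward, and $V^*$ is the optimal value.

**Reward Lookahead.** The reward tables $R_h\in[0,1]^{S\times A}$ are independent across steps, with arbitrary correlations inside a table. Before acting at step $h$, the agent sees $R_h,\dots,R_{h+\ell-1}$. It then earns $R_h(s_h,a_h)$ and moves to $s_{h+1}\sim P_h(\cdot|s_h,a_h)$.

**Transition Lookahead.** Each step also has a random table $F_h$ that gives the next state of every state-action pair. The pairs $(R_h,F_h)$ are independent across steps, and the agent sees the next $\ell$ pairs.

**Forecast Models.** Both settings are instances of the following model. The *news* is a vector $\xi=(\xi_1,\dots,\xi_m)\sim\nu$ of independent random variables. There is a fixed schedule $0=m_0\le m_1\le\dots\le m_H=m$, and the agent sees $\xi_{\le m_h}$ before acting at step $h$. The reward and next state are
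$$r_h(s_h,a_h;\xi)\in[0,1],\qquad s_{h+1}=f_h(s_h,a_h,\zeta_h;\xi).$$
Both depend on $\xi$ only through $\xi_{\le m_h}$. Here $\zeta_h$ is independent noise, revealed after the action, and $P_h(\cdot|s,a;\xi)$ denotes the resulting kernel. When $f_h$ does not depend on the news, neither the optimal policy nor our algorithm needs to observe $\zeta_h$.

Let $\sigma_i$ be a known bound on how much the return can change when only $\xi_i$ changes. The bound must hold from every starting step and state, for every fixed sequence of actions and noise.

- The model has *influence at most $\sigma$* if $\sum_i\sigma_i^2\le\sigma^2H$.
- It is *$\sigma$-separable* if $[m]$ splits into sets $\mathcal N_h\subseteq[m_h]$ such that $r_h,f_h$ depend only on the news in $\mathcal N_h$, and $\sum_{i\in\mathcal N_h}\sigma_i^2\le\sigma^2$ for every $h$.

In the following examples, $\sigma$ does not depend on how early the news arrives.

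1. *Reward lookahead* is $1$-separable in every MDP. Take $\xi_h=R_h$ and $m_h=\min\{h+\ell-1,H\}$.
2. *Noisy forecasts.* If the agent sees only a signal $\xi_h$ about $R_h$, take $r_h=\mathbb E[R_h|\xi_h]$; again $\sigma=1$. If $r_h$ is a clipped sum of independent revisions, the $j$-th of sup-norm at most $c_j$, then $\sigma^2=4\sum_jc_j^2$ suffices.
3. *Correlated rewards.* Let $y_h=\varphi(y_{h-1},\xi_h)$ evolve in a metric space of diameter one, where $\varphi$ is a $\rho$-contraction in $y$. If the rewards are $1$-Lipschitz in $y_h$ and the transitions do not depend on the news, the influence is at most $1/(1-\rho)$.

**Other Notations.** Throughout, $\sigma\ge1$ and $\varepsilon\in(0,1/2]$. A *scenario* $\omega$ is a possible value of $\xi$. We write $\omega\oplus_h\theta=(\omega_{\le m_h},\theta_{>m_h})$. Running times count real arithmetic operations (including $\exp$ and $\ln$), random draws, and evaluations of $r,f,P$. We access $\nu$ only through samples.

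## 3 Comparing the Values of Lookahead Agents and Block Agents

Split the episode into blocks of $L$ steps, where the last may be shorter. In a separable model, a *block agent* receives no news about a block before that block starts. From its start onward, news about the block is available as in the original schedule.

**Proposition 1.** *In a $\sigma$-separable model, the best block agent has value at least*
$$V^*-\sigma H\sqrt{\frac{\ln S}{2L}}.$$

Early news about a block helps only in choosing the state from which to enter it. There are $S$ such states, and the value of each fluctuates by order $\sigma\sqrt L$.

For example, apply the proposition to an agent that sees all rewards in advance, with $L=\ell$. It shows that $\ell$-step reward lookahead is within $H\sqrt{\ln S/(2\ell)}$ of full lookahead in every MDP.

Proposition 1 reduces planning to horizons of order $\sigma^2\varepsilon^{-2}\ln S$. Windows still overlap inside a block, however, and branching over polynomially many samples at each of these steps would take superpolynomial time.

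## 4 Planning and Learning with Multi-Step Reward Lookahead

Our main result is the following.

**Theorem 1.** *For every $\sigma$-separable model and $\delta\in(0,1)$, a randomized algorithm returns, with probability at least $1-\delta$, a policy of value at least $V^*-\varepsilon H$. Computing the policy and executing it for one episode take time*
$$\mathrm{poly}\big(S,H,m,\ln\tfrac1\delta\big)\cdot A^{O((\sigma/\varepsilon)^2\ln(\sigma/\varepsilon))}.$$
*In particular, for reward lookahead of any depth, the time is $\mathrm{poly}(S,H,\ln\frac1\delta)\cdot A^{O(\varepsilon^{-2}\ln(1/\varepsilon))}$.*

The algorithm works with *plans*. A plan is a family of action distributions $q_h(\cdot|s;\omega)$ that may depend on the entire scenario. It is *causal* if $q_h$ depends only on $\omega_{\le m_h}$.

Given a causal plan $\pi$ and a temperature $\tau>0$, set $U_{H+1}=0$ and, for each scenario $\omega$,
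$$
\begin{aligned}
Q_h(s,a;\omega)&=r_h(s,a;\omega)+\sum_{s'}P_h(s'|s,a;\omega)\,U_{h+1}(s';\omega),\\
U_h(s;\omega)&=\tau\ln\sum_a\pi_h(a|s;\omega)\,e^{Q_h(s,a;\omega)/\tau},\\
q_h(a|s;\omega)&=\pi_h(a|s;\omega)\,e^{(Q_h(s,a;\omega)-U_h(s;\omega))/\tau}.
\end{aligned}\tag{1}
$$
We call $q$ the *soft hindsight plan* of $\pi$. It knows the future, but pays for departing from $\pi$.

---

**Algorithm 1: Iterated Soft Hindsight (ISH)**

Set $\tau=2\sigma^2/\varepsilon$, $M=\lceil4\sigma^2\varepsilon^{-2}\ln A\rceil$ and $N=\lceil16\sigma^2\varepsilon^{-2}mS\rceil$.

*Planning.*

1. Draw independent scenarios $\theta^0,\dots,\theta^{M-1}\sim\nu$, and let $\pi^0$ be uniform.
2. For $0\le t<M$, let $q^t$ be the soft hindsight plan of $\pi^t$, and define
$$\pi_h^{t+1}(\cdot|s;\omega)=q_h^t(\cdot|s;\,\omega\oplus_h\theta^t).\tag{2}$$
These plans are evaluated recursively when needed and are never tabulated.
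3. Choose $t\in\{0,\dots,M-1\}$ uniformly and set $q=q^t$. Let $x_h(s;\omega)$ be the probability that $q$ visits $s$ at step $h$ in scenario $\omega$.

*Execution.* Draw an imagined scenario $\omega\sim\nu$ and set the imagined state $\tilde s_1=s_1$. For $h=1,\dots,H$:

4. For $i=m_{h-1}+1,\dots,m_h$:
   - Let $w_1=\omega_{>i}$, and let $w_2,\dots,w_N$ be fresh samples of $\xi_{>i}$. Define $X(z)=\frac1N\sum_nx_h(\tilde s_h;\omega_{<i},z,w_n)$.
   - With probability $\min\{1,X(\xi_i)/X(\omega_i)\}$, set $\omega_i\leftarrow\xi_i$. Otherwise, $\xi_i$ is *rejected*.
   - Draw $n$ with probability proportional to $x_h(\tilde s_h;\omega_{\le i},w_n)$, and set $\omega_{>i}\leftarrow w_n$.
5. Play $a_h\sim q_h(\cdot|\tilde s_h;\omega)$ and set $\tilde s_{h+1}=f_h(\tilde s_h,a_h,\zeta_h;\omega)$.

---

With reward lookahead, the imagined state always equals the real state. Theorem 1 follows by running ISH inside each block. Run on the whole episode, ISH needs no separability.

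**Theorem 2.** *In every forecast model with influence at most $\sigma$, ISH is a randomized policy of value at least $V^*-\varepsilon H$. One episode takes time*
$$\mathrm{poly}(S,A,H,m,\sigma/\varepsilon)\cdot\binom{H+M}{M},\qquad M=\lceil4\sigma^2\varepsilon^{-2}\ln A\rceil.$$

The binomial coefficient is at most $(H+1)^M$. The time is thus polynomial for fixed $A$ and $\sigma/\varepsilon$, whatever the dimension or memory of the forecast process.

### 4.1 Regret Minimization with Reward Lookahead

Suppose now that the transitions and the laws of the reward tables are unknown. If $\pi^k$ is the policy played in episode $k$, let $\mathrm{Reg}(K)=\sum_{k\le K}(V^*-V^{\pi^k})$.

**Theorem 3.** *For reward lookahead of any depth, there is a learner that uses time $\mathrm{poly}(S,H)\cdot A^{O(\varepsilon^{-2}\ln(1/\varepsilon))}$ per episode and satisfies, for all $K$,*
$$\mathbb E[\mathrm{Reg}(K)]\le\varepsilon HK+\mathrm{poly}(S,A,H,1/\varepsilon).$$

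For large $K$, taking $\varepsilon$ of order $\sqrt{\ln A\,\ln\ln K/\ln K}$ gives sublinear regret in time $\mathrm{poly}(S,H,K)$, uniformly in $\ell$. This rate is slow. Section 5 shows that polynomial time is incompatible with regret $\mathrm{poly}(S,A,H)\,K^{1-c}$ for any $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.2 Proof Concepts

The first step is an exact identity. Let $\Phi_t$ be the log-loss of $\pi^t$ in predicting the actions of the optimal lookahead policy. Then
$$V^*-\mathbb E\,U_1^t=\tau(\Phi_t-\Phi_{t+1}).$$
Since $\Phi_0=H\ln A$, the average soft hindsight value reaches $V^*-\varepsilon H/2$ after a number of iterations that does not depend on $H$, $S$ or $\ell$. One sampled future per iteration suffices.

The resulting plan still uses the future. An approximate causal imitation is unsafe, because a single mistake may be irreversible. ISH instead reproduces the plan's state-action distributions *exactly*, in a scenario that differs from reality only at the rejected news. Each rejection costs at most $\sigma_i$. Its probability is controlled by the information that the state carries about $\xi_i$ just before $\xi_i$ is revealed. These information terms sum to at most the divergence that (1) has already charged to the plan.

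## 5 Planning with Multi-Step Transition Lookahead

Theorem 1 applies to transition lookahead of any depth whenever changing one pair $(R_h,F_h)$ changes the return of any fixed action sequence by at most $\sigma$.

For example, consider a store of arbitrary finite capacity. In each step it may try to sell one unit at a random price in $[0,1]$, and then receives a random inflow of zero or one unit. Changing one step's outcome affects that step's revenue and at most one later sale. Hence $\sigma=2$.

In general, one transition can change the return by order $H$. The next result shows that some restriction of this kind is necessary, and that the dependence on $1/\varepsilon$ cannot be polynomial. Here $\ell$ is part of the input. A *planner* must return, with probability at least $2/3$, a policy of value at least $V^*-\varepsilon H$, and its time includes executing the policy.

**Theorem 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following hold even when $A=2$ and every table is uniform over an explicit list.*

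*(a) For every fixed $\varepsilon\in(0,1)$, transition lookahead has no polynomial-time planner.*

*(b) Reward lookahead has no planner that is polynomial in the input size and $1/\varepsilon$, even with deterministic transitions.*

The proof of (b) shows that estimating $V^*$ to inverse-polynomial accuracy is hard. A polynomial-time learner with expected regret $\mathrm{poly}(S,A,H)\,K^{1-c}$ would give such an estimate through its average return over polynomially many simulated episodes. This proves the claim in Section 4.1.

### 5.1 Proof Concepts

Following the view of planning as a game against nature (Papadimitriou, 1985), we let the agent play the prover in the sum-check protocol (Lund et al., 1992). The verifier's coins are the tables entering the far end of the window. The MDP cannot read these coins until later, so the agent reports them. A short hash of the reports is stored in the state and checked when the true tables arrive.

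With transition lookahead, a failed check can forfeit all future reward, so repetition amplifies the gap. With reward lookahead, the agent can misreport a table and lose only one unit of reward.

## 6 Conclusions and Future Work

We showed that near-optimal planning with reward lookahead has a cost independent of the lookahead depth. The same holds for noisy forecasts and transition lookahead with bounded influence, and fails for general transition lookahead unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our guarantees are additive and are taken in expectation over all the news, including the first window. They say little when $V^*\ll H$, and whether reward lookahead admits a multiplicative scheme remains open. We also do not know the optimal dependence on $\varepsilon$, or whether the exponent can be moved from $A$ to a constant. Finally, Theorem 3 uses entire reward tables, and it would be useful to learn from reachable entries alone.

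## A Structure of the Appendix

Appendix B proves the positive results, working with general forecast models. It analyzes planning, then execution, then the reduction to blocks and learning. Appendix C proves both parts of Theorem 4. Appendix D states the existing results that we use.

## B Proofs for Reward Lookahead and General Forecasts

Lemmas 1–5 require only bounded rewards, of any magnitude. For a plan $q$, let $\mathbb P^q$ be the law obtained by drawing $\omega\sim\nu$ and following $q$ in scenario $\omega$. Define
$$J(q)=\mathbb E^q\sum_hr_h(s_h,a_h;\omega),\qquad D(q\|\pi)=\mathbb E^q\sum_h\ln\frac{q_h}{\pi_h}(a_h|s_h;\omega).$$
The scenario law and the kernels are the same under both plans, so $D(q\|\pi)=\mathrm{KL}(\mathbb P^q\|\mathbb P^\pi)$.

### B.1 The Planning Stage

**Lemma 1.** *With expectations over $\theta^0,\dots,\theta^{M-1}$,*
$$\frac1M\sum_{t<M}\mathbb E\big[J(q^t)-\tau D(q^t\|\pi^t)\big]\ge V^*-\frac{\tau H\ln A}{M}.$$

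*Proof.* Each $\pi^t$ is causal by (2). By induction, its probabilities are bounded away from zero, so all logarithms below are bounded.

Let $Q^t,U^t$ be given by (1) for $\pi^t$, so that $\tau\ln(q^t_h/\pi^t_h)=Q_h^t-U_h^t$. Under any plan $\mu$, conditionally on $(\omega,s_h,a_h)$, the quantity $Q_h^t(s_h,a_h;\omega)$ is the expectation of $r_h+U_{h+1}^t(s_{h+1};\omega)$. Telescoping gives
$$\tau\,\mathbb E^\mu\sum_h\ln\frac{q_h^t}{\pi_h^t}(a_h|s_h;\omega)=J(\mu)-u_t,\qquad u_t:=\mathbb E_{\omega\sim\nu}U_1^t(s_1;\omega).\tag{3}$$
Taking $\mu=q^t$ shows that $u_t=J(q^t)-\tau D(q^t\|\pi^t)$.

Backward induction on the pairs $(s,\xi_{\le m_h})$ gives a causal plan $\pi^*$ with $J(\pi^*)=V^*$. Let
$$\Phi_t=-\mathbb E_\theta\,\mathbb E^{\pi^*}\sum_h\ln\pi_h^t(a_h|s_h;\omega).$$
Then $\Phi_0=H\ln A$ and $\Phi_M\ge0$. By (2) and the causality of $\pi^t$,
$$\Phi_t-\Phi_{t+1}=\mathbb E_\theta\,\mathbb E^{\pi^*}\sum_h\ln\frac{q_h^t}{\pi_h^t}(a_h|s_h;\,\omega\oplus_h\theta^t).$$

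Condition on $\theta^0,\dots,\theta^{t-1}$, which determine $\pi^t$ and $q^t$. Under $\pi^*$, the vectors $\omega_{>m_h}$ and $\theta^t_{>m_h}$ have the same law, and each is independent of $(s_h,a_h,\omega_{\le m_h})$. We may therefore replace $\omega\oplus_h\theta^t$ by $\omega$ in each summand. Applying (3) with $\mu=\pi^*$ yields
$$\tau(\Phi_t-\Phi_{t+1})=V^*-\mathbb E\,u_t.$$
Sum over $t<M$ and divide by $M$. ∎

**Lemma 2.** *For a given $\omega$ and $t<M$, all entries of $q^t(\cdot|\cdot\,;\omega)$ can be computed with fewer than $\binom{H+M}{M}$ backups. A backup evaluates (1) at one step for all states, in $O(S^2A)$ operations.*

*Proof.* Let $c(t,n)$ be the number of backups used to compute $\pi_h^t$ at one scenario, where $n=H-h+1$. Then $c(0,n)=0$. To compute $\pi_h^{t+1}$ at $\omega$, we compute $\pi_h^t,\dots,\pi_H^t$ at $\omega\oplus_h\theta^t$ and perform $n$ backups. Hence
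$$c(t+1,n)=\sum_{j=1}^n\big(1+c(t,j)\big).$$
Since $\sum_{j=0}^n\binom{j+t}{t}=\binom{n+t+1}{t+1}$, induction gives $1+c(t,n)=\binom{n+t}{t}$. Computing all of $q^t$ at one scenario takes $c(t+1,H)<\binom{H+M}{M}$ backups. ∎

### B.2 The Execution Stage

Fix a plan $q$. For each $i$, let $h(i)$ be the step with $m_{h(i)-1}<i\le m_{h(i)}$. Define the conditional mutual information
$$I_i=I(s_{h(i)};\omega_i\mid\omega_{<i})\quad\text{under }\mathbb P^q.$$

**Lemma 3.** *For every causal plan $\pi$, we have $\sum_iI_i\le D(q\|\pi)$.*

*Proof.* List the variables step by step: first $s_h$, then $\omega_{m_{h-1}+1},\dots,\omega_{m_h}$, then $a_h$. Let $Z_i$ consist of all variables listed before $\omega_i$.

Both $\pi$ and the kernels are causal. Under $\mathbb P^\pi$, the conditional law of $\omega_i$ given $Z_i$ is therefore its prior $\nu_i$. Under $\mathbb P^q$, the marginal law of $\omega_i$ is also $\nu_i$. Apply the chain rule for KL divergence and discard the nonnegative terms belonging to states and actions:
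$$D(q\|\pi)\ge\sum_i\mathbb E^q\,\mathrm{KL}\big(\mathbb P^q(\omega_i\in\cdot\mid Z_i)\,\big\|\,\nu_i\big)=\sum_iI(\omega_i;Z_i).$$
Since $Z_i$ contains $(\omega_{<i},s_{h(i)})$, each term is at least $I_i$. ∎

**Lemma 4.** *During execution, before and after every update at step $h$, the pair $(\omega,\tilde s_h)$ has law $\nu(d\omega)\,x_h(s;\omega)$. Moreover,*
$$\Pr(\xi_i\text{ is rejected})\le\sqrt{2I_i}+\sqrt{S/N}.$$

*Proof.* The stated law holds initially. Line 5 of the algorithm carries it from $h$ to $h+1$, by the definition of $x_{h+1}$. It remains to consider the update for $\xi_i$, which has not yet been used and so is independent of $(\omega,\tilde s_h)$.

Write $u=\omega_{<i}$, $z_0=\omega_i$ and $z_1=\xi_i$. The update is symmetric in $w_1,\dots,w_N$, so we may shuffle them uniformly. Take as reference measure the counting measure for $s$ times the independent priors for $u,z_0,z_1,w_1,\dots,w_N$. The joint density of these variables is then $X(s,z_0)$, where
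$$X(s,z)=\frac1N\sum_nx_h(s;u,z,w_n).$$
In particular, $X(\tilde s_h,z_0)>0$ almost surely.

Let $z$ be the value that is kept and $z'$ the other one. This outcome arises either by rejection from $(z_0,z_1)=(z,z')$ or by acceptance from $(z_0,z_1)=(z',z)$. Its density is
$$\big(X(s,z)-X(s,z')\big)_++\min\{X(s,z),X(s,z')\}=X(s,z).$$
After the index $n$ is drawn, the density is $x_h(s;u,z,w_n)/N$. Integrating out $z'$ and the unselected futures, and summing over $n$, restores the stated law.

For the second claim, let $\mathbb E_0$ denote expectation under the independent priors. Each $X(\cdot,z)$ is a distribution on states, so the rejection probability equals
$$\mathbb E_0\sum_s\big(X(s,z_0)-X(s,z_1)\big)_+=\mathbb E_0\,\mathrm{TV}\big(X(\cdot,z_0),X(\cdot,z_1)\big).$$
Let $\bar x_{u,z}$ be the law of $s_h$ under $\mathbb P^q$ given $\omega_{\le i}=(u,z)$, and let $\bar x_u$ be its law given $\omega_{<i}=u$. Given $(u,z_b)$, the number $X(s,z_b)$ averages $N$ independent $[0,1]$ variables of mean $\bar x_{u,z_b}(s)$. Its variance is at most $\bar x_{u,z_b}(s)/N$. Hence, for $b=0,1$,
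$$\mathbb E_0\,\mathrm{TV}\big(X(\cdot,z_b),\bar x_{u,z_b}\big)\le\tfrac12\,\mathbb E_0\sum_s\sqrt{\bar x_{u,z_b}(s)/N}\le\tfrac12\sqrt{S/N}.$$
Pinsker's and Jensen's inequalities give $\mathbb E_0\,\mathrm{TV}(\bar x_{u,z_b},\bar x_u)\le\sqrt{I_i/2}$. The triangle inequality through $\bar x_u$ completes the proof. ∎

### B.3 Proof of Theorem 2

Let $\omega$ be the imagined scenario at the end of a run. Define
$$\mathrm{score}=\sum_hr_h(\tilde s_h,a_h;\omega)-\sum_i\sigma_i\,\mathbf 1\{\xi_i\text{ is rejected}\}.$$

**Lemma 5.** *For any weights $\sigma_i\ge0$ with $\sum_i\sigma_i^2\le\sigma^2H$, whether or not they bound the influence of the news, ISH satisfies $\mathbb E[\mathrm{score}]\ge V^*-\varepsilon H$.*

*Proof.* Condition on the planning stage and write $D=D(q^t\|\pi^t)$. The coordinates $\omega_{\le m_h}$ never change after step $h$. By Lemma 4, the first sum in the score therefore has expectation exactly $J(q^t)$.

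By Lemmas 3 and 4 and Cauchy–Schwarz, the expected penalty is at most
$$\sqrt{2\sigma^2HD}+\sigma\sqrt{mHS/N}\le\tau D+\frac{\sigma^2H}{2\tau}+\frac{\varepsilon H}4=\tau D+\frac{\varepsilon H}2.$$
Average over the planning stage and apply Lemma 1, noting that $\tau\ln A/M\le\varepsilon/2$. ∎

The imagined and real trajectories use the same actions and noise, in scenarios $\omega$ and $\xi$ respectively. These scenarios differ only at rejected coordinates. Changing those coordinates one at a time shows that, on every run,
$$\text{real return}\ \ge\ \mathrm{score}.\tag{4}$$
Lemma 5 now gives the value bound.

A run evaluates $q$ on at most $2mN+H$ scenarios, and a forward pass then gives $x$. Lemma 2 gives the time bound. A run draws at most $M+1+mN$ samples from $\nu$. ∎

### B.4 Proof of Proposition 1

Let the blocks be $j=1,\dots,B$, with lengths $L_j\le L$ and $B-1\le H/L$. Let $Y_j$ be the news belonging to block $j$ that the original schedule reveals before the block's first action.

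For $v\in\mathbb R^S$, let $(\mathcal T_jv)(s)$ be the optimal value of playing block $j$ alone from state $s$, with terminal payoff $v$. In this problem $Y_j$ is revealed at the start, and the block's remaining news arrives on schedule. The operator $\mathcal T_j$ is monotone and commutes with adding constants. Different blocks have independent news, so the optimal values of block agents satisfy
$$W_{B+1}=0,\qquad W_j=\mathcal T_jW_{j+1}.$$
Let $W_j(s;y)$ be the corresponding value given $Y_j=y$. Then $W_j(s)=\mathbb E\,W_j(s;Y_j)$.

Suppose that $y$ and $y'$ differ only in coordinate $i$. A block agent facing $y'$ can simulate the optimal block agent for $y$ until the end of the episode, using the same later news and noise, and copy its actions. It loses at most $\sigma_i$. Hence $|W_j(s;y)-W_j(s;y')|\le\sigma_i$. By Fact 1,
$$\Delta_j:=\max_s\{W_j(s;Y_j)-W_j(s)\}\quad\text{satisfies}\quad\mathbb E\Delta_j\le\sigma\sqrt{L\ln S/2}.$$

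Now reveal $Y_1,\dots,Y_B$ to the unrestricted agent at step 1. This can only increase its value. Conditionally on these variables, the $\Delta_j$ are constants, and the only news arriving during block $j$ belongs to block $j$. Backward induction shows that the optimal conditional value from state $s$ at the start of block $j$ is at most
$$W_j(s;Y_j)+\sum_{j'>j}\Delta_{j'}.$$
Indeed, this bound for $j+1$ implies that the continuation value after block $j$ is at most $W_{j+1}(\cdot)+\sum_{j'>j}\Delta_{j'}$. Taking expectations at $j=1$ gives
$$V^*\le W_1(s_1)+\frac HL\,\sigma\sqrt{L\ln S/2}.\qquad∎$$

### B.5 Proof of Theorem 1

Put $\varepsilon'=\varepsilon/4$ and $L=\lceil(\sigma/\varepsilon')^2\ln S\rceil$. By Proposition 1, $W_1(s_1)\ge V^*-\varepsilon'H$.

**Construction.** Set $\hat W_{B+1}=0$. For $j=B,\dots,1$ and every $s$, consider the problem defining $(\mathcal T_j\hat W_{j+1})(s)$, with the expected terminal payoff added to the last reward. Let $\mu_{j,s}$ be ISH for this problem, with accuracy $\varepsilon'$ and the original weights $\sigma_i$. By Lemma 5, its expected score $\bar W_j(s)$ satisfies
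$$\bar W_j(s)\ge(\mathcal T_j\hat W_{j+1})(s)-\varepsilon'L_j.$$

Define $\hat W_j(s)$ as the average score of independent simulated runs of $\mu_{j,s}$. By backward induction, all scores lie in $[-\sigma\sqrt{mH},H]$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(H,m,\sigma/\varepsilon,\ln(S/\delta))$ runs for each $(j,s)$ ensure, with probability at least $1-\delta$, that
$$|\hat W_j(s)-\bar W_j(s)|\le\varepsilon'\quad\text{for all }j,s.$$
Assume that this event holds. Then $\hat W_j\ge\mathcal T_j\hat W_{j+1}-2\varepsilon'L_j$, and so $\hat W_1\ge W_1-2\varepsilon'H$.

**Value.** In block $j$, the final policy runs $\mu_{j,\tilde s^j}$. Here $\tilde s^1=s_1$, and $\tilde s^{j+1}$ is the *imagined* state at the end of block $j$. Its expected total score, with the terminal payoffs removed, is
$$\sum_j\mathbb E\big[\bar W_j(\tilde s^j)-\hat W_{j+1}(\tilde s^{j+1})\big]\ge\hat W_1(s_1)-\varepsilon'B\ge V^*-\varepsilon H.$$
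By separability, the imagined blocks join into one trajectory of the concatenated imagined scenario. Thus (4) applies to the whole episode, and the value is at least $V^*-\varepsilon H$.

**Time.** Each run has horizon at most $L$ and uses $M=\lceil4(\sigma/\varepsilon')^2\ln A\rceil$ iterations. For every $\rho>0$, the binomial theorem gives $\binom{L+M}{M}\rho^M\le(1+\rho)^{L+M}$. Taking $\rho=(\ln S)/L$,
$$\binom{L+M}{M}\le(1+\rho)^L(1+1/\rho)^M\le S\,\big(3+(\sigma/\varepsilon')^2\big)^M=S\cdot A^{O((\sigma/\varepsilon)^2\ln(\sigma/\varepsilon))}.$$
All other factors in the running time are polynomial in $S,A,H,m,\sigma/\varepsilon$ and $\ln(1/\delta)$. The total number of samples drawn from $\nu$ is polynomial in the same quantities. ∎

### B.6 Regret Analysis: Proof of Theorem 3

Let $\delta=\varepsilon/6$. The learner has three phases.

**Learning the transitions.** We use a simple form of the reward-free exploration of Kaufmann et al. (2021), for at most $K_0$ episodes. Let $\hat P$ be the empirical kernel (uniform at unvisited pairs), $n_h(s,a)$ the visit counts, and $\iota=\ln(SAHK_0/\delta)$. Define
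$$b_h(s,a)=\min\Big\{1,\sqrt{S\iota/\max\{n_h(s,a),1\}}\Big\}.$$
Apply Hoeffding's inequality with a union bound over subsets of states, triples $(h,s,a)$ and counts. With probability at least $1-\delta$, we have $\mathrm{TV}(P_h(\cdot|s,a),\hat P_h(\cdot|s,a))\le b_h(s,a)$ throughout the phase.

On this event, couple the episodes of any lookahead policy under $P$ and $\hat P$ until their first differing transition. The total variation distance between the two episode laws is at most $\mathbb E\sum_hb_h(s_h,a_h)$, where the expectation may be taken under either kernel.

Before each episode, compute $\beta=\max_\pi\mathbb E^\pi_{\hat P}\sum_hb_h(s_h,a_h)$ by ordinary dynamic programming. Lookahead does not increase this maximum, since the episode's reward tables affect neither $b$ nor the transitions. Stop if $\beta\le\delta$. Otherwise play a maximizer $\pi$, for which the coupling bound gives
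$$\delta<\beta\le(H+1)\,\mathbb E_P^\pi\sum_hb_h(s_h,a_h).$$
By Fact 2 and Azuma's inequality, with probability at least $1-\delta$ these expectations sum to at most
$$\sqrt{S\iota}\,\big(SAH+2H\sqrt{SAK_0}\big)+H\sqrt{2K_0\ln(1/\delta)}.$$
This is below $K_0\delta/(H+1)$ for a suitable $K_0=\tilde O(H^4S^2A/\varepsilon^2)$. Hence, with probability at least $1-2\delta$, the phase stops with $\beta\le\delta$. The value of every lookahead policy then differs by at most $\delta H$ between $P$ and $\hat P$.

**Collecting rewards.** Every episode reveals one independent sample of $(R_1,\dots,R_H)$. The learner plays $K_1=\mathrm{poly}(S,A,H,1/\varepsilon)$ further episodes and stores these samples. We take $K_1$ large enough to construct the policy of Theorem 1, with accuracy and failure probability $\delta$, and to execute it once on separate samples.

**Exploitation.** The learner constructs this policy for $\hat P$ and runs it in all remaining episodes, reusing the execution samples. It acts arbitrarily after any event that has probability zero under $\hat P$.

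Each such episode has the same marginal law as one run with fresh samples. Its expected loss is at most $\delta H$ from planning, $2\delta H$ from the change of kernel, and $3\delta H$ from the failure events. Thus $\mathbb E[\mathrm{Reg}(K)]\le\varepsilon HK+H(K_0+K_1)$. ∎

## C Proofs of the Hardness Results

By Fact 3, it suffices to distinguish formulas with no satisfying assignment from formulas with exactly one.

We may assume that the formula is a CNF with at most three variables per clause and at most three occurrences per variable. To obtain this form, introduce a variable for each gate. Then replace the occurrences of each variable by copies tied together by a cycle of implications. Both steps preserve the number of solutions.

Let $n$ be the number of variables, and pad the number of clauses to the next power of two, $2^d$, with trivially true clauses. Put $T=n+d$ and $\gamma=3^{-d}/2$. Let $p$ be the least prime above $\max\{6n,2T/\gamma\}$. Both $p$ and $1/\gamma$ are polynomial in the formula size.

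Let $C_j$ be the multilinear extension of clause $j$ over $\mathbb F_p$, and let $g=\prod_jC_j$. Then $g$ has degree at most three in each variable, and $\sum_{x\in\{0,1\}^n}g(x)$ is the number of solutions.

### C.1 An Interactive Protocol

The prover claims that this sum is zero. In round $i\in[T]$ it sends a message and then sees a uniform coin $c_i\in\mathbb F_p$. The verifier holds a claimed value $v$, initially $0$. An illegal message is replaced by a fixed legal one.

- **Rounds $i\le n$ (sum-check).** The prover sends a polynomial $\phi$ of degree at most three with $\phi(0)+\phi(1)=v$. The verifier sets $v\leftarrow\phi(c_i)$. The new claim is that $v$ is the sum of $g(c_{\le i},x_{>i})$ over Boolean $x_{>i}$.
- **The next $d$ rounds.** The claim is $v=\prod_{j\in I}C_j(c_{\le n})$ for a dyadic interval $I$, initially $[2^d]$. The prover sends values $v_0,v_1$ for the two halves, with $v_0v_1=v$. The parity of $c_i\in\{0,\dots,p-1\}$ selects which half and value to keep.
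- **Final test.** One clause $j$ remains, and the verifier accepts if $C_j(c_{\le n})=v$.

If the formula is unsatisfiable, the truthful prover is always accepted.

Otherwise, the initial claim is false. In a sum-check round with a false claim, $\phi$ differs from the true polynomial, so the two agree at no more than three points. The claim is thus still false after $n$ rounds with probability at least $1-3n/p\ge1/2$. In each later round, a false claim has a false half, which is selected with probability at least $1/3$. Every prover is therefore rejected with probability at least $\gamma$.

### C.2 Embedding the Protocol in a Lookahead Window

We build an MDP with $2T+2$ steps and $\ell=T+1$. Only steps $T+2,\dots,2T+1$ are random, and the table of step $T+1+i$ is determined by $c_i$. Thus $c_i$ first becomes visible at step $i+1$.

Define the *tag* of a coin sequence by
$$(\alpha_0,\beta_0)=(0,0),\qquad(\alpha_i,\beta_i)=(\alpha_{i-1}c_i+\beta_{i-1},\ c_i).$$
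The episode proceeds as follows.

1. At step $1$, the action is the prover's first message.
2. At step $i+1$, for $i\in[T]$, the action contains a reported coin $c_i'$ and, if $i<T$, the next message. The state advances the verifier using $c_i'$ and maintains the tag $(\alpha_i',\beta_i')$ of the reports.
3. At step $T+1+i$, the transition table writes $c_i$ into the state. The state updates the true tag, and retains $c_i$ if variable $i$ occurs in the selected clause.
4. At step $2T+2$, the agent *passes* if the two final tags agree and the final test holds on the retained coins.

A state holds a constant number of field elements and one dyadic interval. The MDP therefore has polynomial size.

**Lemma 6.** *If the formula is unsatisfiable, some policy always passes. If it has exactly one solution, every policy passes with probability at most $1-\gamma/2$.*

*Proof.* For the first claim, report the true coins and play the truthful prover.

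For the second, let $E$ be the event that, for some $i$,
$$(\alpha'_{i-1},\beta'_{i-1})\ne(\alpha_{i-1},\beta_{i-1})\quad\text{and}\quad\alpha'_{i-1}c_i+\beta'_{i-1}=\alpha_{i-1}c_i+\beta_{i-1}.$$
Both tags with index $i-1$ are fixed before $c_i$ becomes visible. When they differ, the equation has at most one solution $c_i$. Hence $\Pr(E)\le T/p\le\gamma/2$.

Equality of the tags with index $i$ forces $c_i'=c_i$. Outside $E$, it also forces equality of the tags with index $i-1$. So, outside $E$, an agent that passes has reported every coin correctly. Its $i$-th message depends only on $c_{<i}$ and independent randomness, so its messages define a prover, and that prover has been accepted. The passing probability is at most $(1-\gamma)+\gamma/2$. ∎

### C.3 Proof of Theorem 4

**Part (a).** Put $\eta=(1-\varepsilon)/4$. Concatenate $\kappa=\lceil2\gamma^{-1}\ln(1/\eta)\rceil$ independent copies of the construction, with zero rewards and a bit that records any failure. Append $\lceil(2T+2)\kappa/\eta\rceil$ steps, each paying $1$ if no failure occurred.

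No coin of a copy is visible before that copy starts, so Lemma 6 applies to each copy conditionally on the past. Hence $V^*\ge(1-\eta)H$ for an unsatisfiable formula, and $V^*\le\eta H$ otherwise. The policy of a successful planner has value at least $3\eta H$ in the first case and at most $\eta H$ in the second. Repeating the planner and simulating its policies distinguishes the two cases with bounded error.

**Part (b).** Use one copy and make its transitions deterministic. At step $T+1+i$, the agent names a field element, which the state processes in place of $c_i$. The reward is $1$ if this element equals $c_i$, and $0$ otherwise. The last step pays $1$ for passing, and all other rewards are zero.

The return is $T+1$ only if the agent names every coin correctly and passes. Otherwise it is at most $T$. By Lemma 6, either $V^*=T+1$ or $V^*\le T+1-\gamma/2$. A planner with $\varepsilon=\gamma/(8H)$, followed by polynomially many simulations, distinguishes the two cases.

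**Two actions.** In both parts, replace each step of each copy by $b=O(\ln p)$ steps that spell out the action in binary. Place the original table at the last of these steps, and set $\ell=(T+1)b$. Then $c_i$ first becomes visible at step $ib+1$ of its copy, exactly when the agent starts spelling action $i+1$. The arguments are unchanged once the rewarding tail in (a) is lengthened by the factor $b$. ∎

## D Existing Results

Besides the Hoeffding, Azuma and Pinsker inequalities and the chain rule for KL divergence, we use the following.

**Fact 1** (bounded differences; McDiarmid, 1989). Let $Y$ have independent coordinates, and suppose that changing coordinate $i$ changes $G(Y)$ by at most $\sigma_i$. With $v=\sum_i\sigma_i^2$, we have $\ln\mathbb Ee^{\lambda(G-\mathbb EG)}\le\lambda^2v/8$ for all $\lambda$. Consequently, any $S$ such functions satisfy $\mathbb E\max_s(G_s-\mathbb EG_s)\le\sqrt{v\ln S/2}$.

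**Fact 2** (Merlis, 2024, Appendix D.2). If $n_h^{k-1}$ counts visits before episode $k$, then
$$\sum_{k\le K}\sum_{h\le H}\frac1{\sqrt{\max\{n_h^{k-1}(s_h^k,a_h^k),1\}}}\le SAH+2H\sqrt{SAK}.$$

**Fact 3** (Valiant and Vazirani, 1986). If a bounded-error randomized polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
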